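\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Optimistic and Logarithmic Regret with Per-Round Feasibility\\ in Constrained Online Convex Optimization}
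\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization under an unknown, possibly nonsmooth convex constraint. Every action must be feasible, and the learner sees only the constraint's value and one subgradient at that action. Methods based on Polyak feasibility steps keep a permanent safety margin, which adds a term of order $\sqrt T$ to their regret bounds however easy the costs are. We show that a term polylogarithmic in $T$ suffices. Given predictions of the cost gradients with total squared error $\calE_T$, our algorithm is always feasible and has regret $O(\sqrt{\calE_T}+\kappa(d\log\kappa T)^{3/2})$, where $d$ is the dimension and $\kappa$ is the Slater condition number. It needs no advance knowledge of $\calE_T$ or of the Lipschitz constant of the costs. The same theorem gives gradient-variation bounds for smooth costs, polylogarithmic regret for exp-concave costs, and polylogarithmic regret on curved feasible sets when the gradient sum grows linearly. Lower bounds show that the additive term must grow linearly in $\kappa$ and cannot be free of $d$. For smooth constraints, an optimistic Polyak step removes the dimension dependence and takes $O(d)$ time per round.
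\end{abstract}

\section{Introduction}

In constrained online convex optimization (OCO), a learner faces convex costs $f_1,\dots,f_T$ and competes with the best fixed point of $\calX=\{x:g(x)\le0\}$. When $g$ is a safety requirement that can be measured only at the current operating point, the learner has to discover $\calX$ without ever leaving it.

\citet{ha25} obtained $O(\sqrt T)$ regret in this model by following each gradient step with a Polyak step toward the tightened constraint $g\le-\rho$. The main theorem of \citet{zhang26} sharpens their bound to
\begin{equation}\label{eq:prior}
\Reg_T\le\frac{2R^2}{\eta}+\frac\eta2\,\calG_T-\frac1{2\eta}\,\calP_T+\frac{G_f\rho}{\sigma}\,T .
\end{equation}
Here $\eta$ is the step size, $\calG_T=\sum_t\norm{\nabla f_t(x_t)}^2$, $\calP_T$ is the sum of the squared lengths of the Polyak steps, and $\sigma$ bounds the slope of $g$ from below near the boundary. The feasibility guarantee that accompanies \eqref{eq:prior} requires $\rho$ to be at least proportional to $\eta$. The last term is then of order at least $\eta T$, and the data dependence does not affect the rate (Proposition~\ref{prop:floor}). The adaptive variant in that paper has the same difficulty: its feasible tuning puts a regularizer of order $T$ under the square root, next to $\calG_T$. The paper leaves open how to obtain $O(\sqrt{\calG_T})$ regret and feasibility without knowing $G_f$, and how to incorporate optimism.

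Our main result (Theorem~\ref{thm:main}) is a different algorithm, with the same feedback, that is feasible for \emph{every} $\eta>0$. For arbitrary predictions $m_t$ it satisfies
\begin{equation}\label{eq:intro}
\Reg_T\le\frac{2R^2}{\eta}+\frac\eta2\,(\calE_T-\calC_T)+\frac\eta2\,\Psi^2G_f^2+\frac12\Psi RG_f,
\qquad \Psi=O\bigl(\kappa(d\log\kappa T)^{3/2}\bigr),
\end{equation}
where $\calE_T=\sum_t\norm{\nabla f_t(x_t)-m_t}^2$ and $\calC_T\ge0$. With $m_t=0$ we have $\calE_T=\calG_T$, so the two leading terms of \eqref{eq:prior} keep their constants. In the price of feasibility, $T$ has been replaced by $\Psi^2$. Table~\ref{tab:comparison} lists the consequences.

\begin{table}[t]
\centering\small
\caption{Regret guarantees with $g(x_t)\le0$ in all rounds and one constraint query, at $x_t$. Only the dependence on $T$ and on the data is shown.}
\label{tab:comparison}
\begin{tabular}{lcc}
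\toprule
Setting & \citet{ha25,zhang26} & This paper\\
\midrule
Small gradients & $\sqrt T$ & $\sqrt{\calG_T}+\log^{3/2}T$\\
Predictable gradients & $\sqrt T$ & $\sqrt{\calE_T}+\log^{3/2}T$\\
Exp-concave costs & $\sqrt T$ & $\log^{3/2}T$\\
Smooth costs, variation $\calV$ & $\sqrt T$ & $\sqrt{\calV}+\log^{3/2}T$\\
Curved set, growing gradient sum & $\sqrt T$ & $\log^2T$\\
Smooth constraint & $\sqrt T$ & $\sqrt{\calE_T}+1$\\
\bottomrule
\end{tabular}
\end{table}

The idea is to spend some rounds certifying a small polytope around the current action. Inside it the learner can move with almost no margin. The learner also overshoots deliberately, so that whenever the costs push it out of the polytope, it has earned enough negative regret to pay for the next certification.

The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{A polylogarithmic price of feasibility (Theorem~\ref{thm:main}).} This yields the first five rows of Table~\ref{tab:comparison}. The first two need no knowledge of $G_f$.
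\item \textbf{An optimistic Polyak step (Theorem~\ref{thm:smooth}).} For smooth $g$, the optimistic bound holds with no dependence on $d$ or $T$.
\item \textbf{Limits (Proposition~\ref{prop:lower}).} Even with perfect predictions, an additive term linear in $\kappa$ is necessary. For nonsmooth $g$, so is a polynomial dependence on $d$.
\end{itemize}

\section{Related Work}

\paragraph{Constrained online convex optimization.}
\citet{mahdavi12} introduced the first-order feedback model, with cumulative constraint guarantees. The closest results to ours are those of \citet{ha25} and \citet{zhang26} described above. \citet{qiu23} prove gradient-variation bounds, but allow individual actions to be infeasible. \citet{ha24} use inner and outer models of a smooth, strongly convex constraint to obtain safe $O(d\sqrt T)$ regret from multi-point feedback. Our second algorithm also uses such a pair of models. We know of no earlier optimistic or polylogarithmic exp-concave bound for a nonsmooth constraint that is queried only at feasible played points.

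\paragraph{Projection-free and cutting-plane methods.}
Restoring feasibility by moving toward an interior point is the idea behind the methods of \citet{renegar16} and \citet{mhammedi22}. With a separation oracle, \citet{mhammedi24} obtains regret $\widetilde O(\sqrt{dT}+\kappa d)$, where $\kappa$ is the asphericity of the set, and also treats exp-concave costs. The conditioning is additive there, as in our bound. However, that algorithm makes several queries per round, including at infeasible points. We use cuts near a centroid as in \citet{bv04}, and exponential weights on a shrinking domain as in \citet{bel17}. Updating a local geometry only after the iterate has drifted appears in \citet{mg23}, where it saves computation.

\paragraph{Data-dependent regret bounds.}
For a known feasible set, the rates we aim at are due to \citet{chiang12} and \citet{rs13} (variation and optimism), \citet{hak07} (exp-concavity) and \citet{huang17} (curved sets). Our potential is that of continuous exponential weights with a Gaussian prior \citep{hoeven18}, and we use its self-concordance \citep{be15}. The new ingredient is the use of overshooting at two scales to pay for safe exploration.

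\section{Problem Setup}

\subsection{Notation}
Norms are Euclidean or spectral unless marked otherwise, and $\norm v_M^2=v^\top Mv$. The unit ball of $\mathbb R^d$ is $\calB$, the standard basis is $e_1,\dots,e_d$, and $\Pi_K$ is the projection onto $K$. We abbreviate $\nabla_t=\nabla f_t(x_t)$, which may be any subgradient.

\subsection{Protocol}
The horizon $T\ge2$ is known. In round $t$ the learner receives a prediction $m_t$, plays $x_t$, and observes $\nabla_t$, $g(x_t)$ and one $s_t\in\partial g(x_t)$. The costs may be chosen adaptively. To cover curved costs, we let the learner know after round $t$ a matrix $Q_t\succeq0$ such that
\begin{equation}\label{eq:q}
q_t(u):=\ip{\nabla_t}{u-x_t}+\tfrac12\norm{u-x_t}_{Q_t}^2\le f_t(u)-f_t(x_t)\qquad\text{for all }u\in\calX .
\end{equation}
The choices $m_t=0$ and $Q_t=0$ are always available, and they give the protocol of \citet{zhang26}.

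\subsection{Assumptions}
The functions $f_t,g:\mathbb R^d\to\mathbb R$ are convex. The constants below are known unless stated otherwise.
\begin{assumption}\label{a1} $\calX\subseteq R\calB$.\end{assumption}
\begin{assumption} The subgradients of each $f_t$ on $R\calB$, and the predictions $m_t$, have norm at most $G_f$.\end{assumption}
\begin{assumption} The subgradients of $g$ on $R\calB$ have norm at most $G_g$.\end{assumption}
\begin{assumption}\label{a4} The learner is given $\bar x$ and $\alpha>0$ with $g(\bar x)\le-\alpha$.\end{assumption}
\citet{ha25} and \citet{zhang26} also need Assumption~\ref{a4} for feasibility in all rounds. We do not use their slope bound $\sigma$.

\subsection{Performance Metrics}
The regret is $\Reg_T=\sum_{t=1}^T(f_t(x_t)-f_t(x^\star))$, where $x^\star$ minimizes $\sum_tf_t$ over $\calX$. Per-round feasibility means that $g(x_t)\le0$ for every $t$.

\subsection{Key Quantities}
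The prediction error is $\calE_T=\sum_{t=1}^T\norm{\nabla_t-m_t}^2$. With $c=2\cdot10^4$, define
\[
\kappa=\frac{RG_g}{\alpha},\qquad \Lambda=\log(\kappa T),\qquad \Psi=5c\,\kappa\,(d\Lambda)^{3/2}.
\]
Since $g$ vanishes on the boundary of $\calX$, every boundary point is at distance at least $\alpha/G_g$ from $\bar x$. Hence $\bar x+(R/\kappa)\calB\subseteq\calX$ and $\kappa\ge1$.

\section{Algorithm}

\subsection{Optimistic Exponential Weights with Feasible Probes}
Given $\eta>0$, set
\begin{gather*}
B=\frac{\Psi RG_f+\eta\Psi^2G_f^2}{4d\Lambda},\qquad r=\frac{\sqrt{\eta B}}2,\qquad A_t=I+\frac\eta4\sum_{s<t}Q_s,\\
n=\lceil3\kappa\log T\rceil,\qquad \zeta=1-\frac1{3\kappa},\qquad \theta=\zeta^n\le\frac1T,\qquad \omega=\min\Bigl\{1,\theta+\frac rR\Bigr\}.
\end{gather*}

\paragraph{Probes.}
The routine $\mathrm{Probe}(a,b,y)$ walks from an anchor $a$ with margin $b$ toward a target $y$. In successive rounds it plays $z_j=y+\zeta^j(a-y)$ for $j=1,\dots,n$. If it observes $g(z_j)>-\zeta^jb$, with subgradient $s$, it stops and returns the \emph{cut}
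\[
H=\{x:g(z_j)+\ip s{x-z_j}\le0\}.
\]
If this never happens, the probe \emph{succeeds}.

\paragraph{Frames.}
The algorithm keeps a convex body $K\supseteq\calX$ and runs in epochs. An epoch that starts in round $\tau$ uses the density $p\propto e^{-F_\tau}$ on $K$, where
\[
F_t(u)=\frac1B\Bigl(\frac2\eta\norm u^2+\sum_{s<t}q_s(u)\Bigr).
\]
A \emph{frame} for $p$ consists of a point $\mu$ and an invertible matrix $D$ with orthogonal columns such that, for $u\sim p$, the vector $Z=D^{-1}(u-\mu)$ satisfies
\begin{equation}\label{eq:frame}
\norm{\E Z}_1\le10^{-3},\qquad I\preceq\Cov Z\preceq\tfrac54I .
\end{equation}
The exact mean, together with the eigendecomposition of the exact covariance, gives a frame and a deterministic algorithm. The tolerances also allow frames to be estimated by log-concave sampling \citep{lv07}. Our results then hold on the event that all frames satisfy \eqref{eq:frame}. Computing a frame needs no access to $g$.

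\begin{algorithm}[ht]
\caption{Optimistic exponential weights with feasible probes}\label{alg:main}
\begin{algorithmic}[1]
\STATE $K\gets R\calB$
\FOR{each epoch, with first round $\tau$}
\STATE Compute a frame $(\mu,D)$. Let $a=\mu+\omega(\bar x-\mu)$ and $S(y)=y+\theta(a-y)$. Set $U\gets0$, $V\gets0$.
\STATE Start a new queue: $\mathrm{Probe}(\bar x,\alpha,\mu)$, followed by the $2d$ probes $\mathrm{Probe}(a,\omega\alpha,\mu\pm De_i/4)$.
\FOR{$t=\tau,\tau+1,\dots$}
\STATE $h_t\gets D^\top m_t/B$, \quad $v_t\gets-3U-V-4h_t$, \quad $w_t\gets\mu+Dv_t$
\STATE If the queue is empty, play $x_t=S(w_t)$. Otherwise play the next point of its first probe, and remove that probe if it has now succeeded.
\STATE $\ell_t\gets D^\top\nabla_t/B$, \quad $U\gets U+\ell_t$, \quad $V\gets V+\ell_t$
\STATE (a) If a cut $H$ was returned, set $K\gets K\cap H$ and end the epoch.
\STATE (b) Else if $\norm U\ge1/24$, end the epoch.
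\STATE (c) Else if $t\in\{1,2,4,8,\dots\}$ or $\det A_{t+1}>2\det A_\tau$, end the epoch.
\STATE (d) Else if $\norm V\ge1/(40\sqrt d)$, set $V\gets0$ and append $\mathrm{Probe}(a,\omega\alpha,\mu-6DU)$ to the queue.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Rule (d) of Algorithm~\ref{alg:main} divides each epoch into \emph{blocks}. Thus $U$ sums the rescaled gradients over the current epoch, and $V$ sums them over the current block. Let $\calT$ be the set of rounds $t\geq 2$ such that neither $t$ nor $t-1$ is spent on a probe. Every block starts with a probe round, so for $t\in\calT$ the rounds $t-1$ and $t$ lie in the same block.

Let $M_t=DD^\top/r^2$, where $D$ is the matrix in use in round $t$. The \emph{geometric correction} $\calC_T$ is defined by
\begin{equation}\label{eq:C}
\calE_T-\calC_T=\sum_{t=1}^T\pi_t,\qquad
\pi_t=\mathbf 1\{t\in\calT\}\,\norm{\nabla_t-m_t}_{M_t}^2-\norm{m_t}_{M_t}^2 .
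\end{equation}
Lemma~\ref{lem:frame} shows that $M_t\preceq I$, so $\calC_T\ge0$. The correction discounts directions in which $p$ is thin, such as the normal direction when the costs press $p$ against the boundary. In this sense it plays the role of $\calP_T$ in \eqref{eq:prior}.

\subsection{Optimistic Polyak Steps for Smooth Constraints}
If $\nabla g$ is $L_g$-Lipschitz on $R\calB$, probes are unnecessary. Algorithm~\ref{alg:smooth} projects onto the linearized constraint and then retreats toward $\bar x$ by an amount quadratic in its movement. Projection onto the intersection of a ball and a half-space takes $O(d)$ time.

\begin{algorithm}[ht]
\caption{Optimistic gradient descent with Polyak steps}\label{alg:smooth}
\begin{algorithmic}[1]
\STATE Play $x_1=\bar x$, and set $w_1=y_2=\bar x$.
\FOR{$t=2,\dots,T$}
\STATE $K_t\gets\{x\in R\calB:g(x_{t-1})+\ip{s_{t-1}}{x-x_{t-1}}\le0\}$
\STATE $w_t\gets\Pi_{K_t}(y_t-\eta m_t)$, \quad $b_t\gets\frac{L_g}2\norm{w_t-x_{t-1}}^2$
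\STATE Play $x_t=(\alpha w_t+b_t\bar x)/(\alpha+b_t)$.
\STATE $y_{t+1}\gets\Pi_{K_t}(y_t-\eta\nabla_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}
Assumptions~\ref{a1}--\ref{a4} hold throughout. The proofs are in Appendix~\ref{app}.

\subsection{Regret Bound and Feasibility Guarantee}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with any $\eta>0$.

(I) Regret bound:
\begin{equation}\label{eq:main}
\Reg_T\le\frac{2R^2}\eta+\frac\eta2\,(\calE_T-\calC_T)+\frac\eta2\,\Psi^2G_f^2+\frac12\Psi RG_f+B\log\det A_{T+1}.
\end{equation}
If play stops after $T'\le T$ rounds, the same bound holds for those rounds, with $\Psi$ and $B$ unchanged.

(II) Feasibility: $g(x_t)\le0$ for every $t$.
\end{theorem}

When all $Q_t=0$, the last term vanishes and we obtain \eqref{eq:intro}. Given a bound $E\ge\calE_T$, the choice $\eta=2R/\sqrt{E+\Psi^2G_f^2}$ then yields
\begin{equation}\label{eq:tuned}
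\Reg_T\le2R\sqrt E+\tfrac52\Psi RG_f .
\end{equation}
The leading term contains neither $d$ nor $\kappa$.

\subsection{Corollaries}
Every algorithm in this subsection is feasible in all rounds. Write $\eta_0=R/(\Psi G_f)$.

\begin{corollary}[Unknown $G_f$ and $\calE_T$]\label{cor:free}
A restarted version of Algorithm~\ref{alg:main}, given only $R,G_g,\bar x,\alpha$ and $T$, satisfies
\[
\Reg_T\le15R\max\bigl\{\sqrt{\calE_T},\ \Psi G_f\bigr\}.
\]
\end{corollary}

With $m_t=0$, this answers the question of \citet{zhang26} on $G_f$-free feasibility, up to the additive polylogarithmic term.

\begin{corollary}[Exp-concave costs]\label{cor:exp}
Let each $f_t$ be differentiable and $\beta_0$-exp-concave on $\calX$, and put $\beta=\frac12\min\{\beta_0,1/(8RG_f)\}$. With $m_t=0$, $Q_t=\beta\nabla_t\nabla_t^\top$ and $\eta=\eta_0$,
\[
\Reg_T\le\frac{8d}\beta\log T+\frac72\Psi RG_f .
\]
\end{corollary}

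\begin{corollary}[Gradient variation]\label{cor:var}
Let each $\nabla f_t$ be $L_f$-Lipschitz on $\calX$, and suppose that $\sum_{t\ge2}\sup_{x\in\calX}\norm{\nabla f_t(x)-\nabla f_{t-1}(x)}^2\le\calV$. With $m_1=0$, $m_t=\nabla_{t-1}$, $Q_t=0$ and $\eta=\min\{R/\sqrt{\calV},\,1/(5L_f),\,\eta_0\}$,
\[
\Reg_T\le3R\sqrt{\calV}+10L_fR^2+3\Psi RG_f .
\]
\end{corollary}

Call $\calX$ \emph{$\lambda$-strongly convex} if, for all $y,y'\in\calX$, it contains the ball of radius $\frac\lambda8\norm{y-y'}^2$ around $(y+y')/2$. A ball of radius $1/\lambda$ is an example.

\begin{corollary}[Curved feasible sets]\label{cor:curved}
Let $\calX$ be $\lambda$-strongly convex, and suppose that $\norm{\sum_{s\le t}\nabla_s}\ge\nu t$ for all $t\ge t_0$, where $\lambda,\nu>0$ and $t_0\ge1$. With $m_t=0$, $Q_t=0$ and $\eta=\eta_0$, and without knowledge of $\lambda,\nu,t_0$,
\[
\Reg_T\le\frac{4800\,d\Lambda G_f^2}{\lambda\nu}\log T+(3\Psi+t_0)RG_f .
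\]
\end{corollary}

In Corollary~\ref{cor:curved}, $\calE_T=\calG_T$ grows linearly in $T$. The fast rate comes from the correction $\calC_T$.

\subsection{Improvement over the Prior Bound}
Let $\xi=1-\sqrt{1-\sigma^2/G_g^2}$. For a starting point with $g(x_1)\le-\rho$, Theorem~1 of \citet{zhang26} gives $g(x_t)\le\eta G_fG_g/\xi-\rho$. It therefore certifies feasibility exactly when $\rho\ge\eta G_fG_g/\xi$.

\begin{proposition}\label{prop:floor}
In the setting of that theorem, suppose that $g(x_1)\le-\rho$, $\rho\ge\eta G_fG_g/\xi$ and $G_g\ge\frac54\sigma$. Then, on every cost sequence, the right side of \eqref{eq:prior} is at least $\sqrt5\,RG_f\sqrt T$.
\end{proposition}

Under these conditions, once $T\ge(11\Psi)^2$, even the worst case of \eqref{eq:tuned} without predictions ($E=G_f^2T$) is smaller than the best case of \eqref{eq:prior}, Polyak correction included.

\subsection{Necessity of the Additive Term}
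Part (b) below adapts the resisting oracle of \citet{ny83}.

\begin{proposition}\label{prop:lower}
Let $\kappa\ge4$, $d\ge2$ and $k=\min\{d-1,T\}$. Consider a deterministic algorithm that is feasible on all instances with the given parameters. There are instances with one fixed linear cost and $\calE_T=0$ on which, respectively,
\[
\text{(a)}\quad\Reg_T\ge\tfrac18RG_f\min\{\kappa,T\},\qquad\qquad
\text{(b)}\quad\Reg_T\ge\tfrac18RG_f\min\{\kappa\sqrt k,\,k\}.
\]
\end{proposition}

In fixed dimension and for $T\geq\kappa$, the term $\Psi RG_f$ is thus optimal among deterministic algorithms up to logarithmic factors. For $\kappa^2<d\le T$, a term of order $\kappa\sqrt d\,RG_f$ is necessary.

\subsection{Dimension-Free Bound for Smooth Constraints}

\begin{theorem}\label{thm:smooth}
Let $\nabla g$ be $L_g$-Lipschitz on $R\calB$. Algorithm~\ref{alg:smooth} satisfies $g(x_t)\le0$ for all $t$ and all $\eta>0$. If $16\eta L_gRG_f\le\alpha$, then
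\[
\Reg_T\le\frac{2R^2}\eta+\eta\,\calE_T+2RG_f .
\]
\end{theorem}

Given $E\ge\calE_T$, tuning $\eta$ gives regret $O(R\sqrt E+RG_f(1+L_gR^2/\alpha))$. This provides, for smooth $g$, the combination of optimism and Polyak steps that \citet{zhang26} asked for. By Proposition~\ref{prop:lower}(b), no deterministic algorithm has such a dimension-free bound for nonsmooth $g$.

\section{Proof Overview}
Lemma~\ref{lem:probe} shows that a probe is safe, and that it either certifies a point very near its target or separates the target from $\calX$. Lemma~\ref{lem:frame} collects properties of the log-concave density $p$. Lemma~\ref{lem:safe} writes every other action as a convex combination of certified points, which proves feasibility.

The main step is Lemma~\ref{lem:epoch}, which tracks the potential $\log\int_Ke^{-F_t}$. Following the mean of the exponential weights would correspond roughly to $v_t=-U$. The larger step $-3U-V$ lowers the potential by a further $\frac12\norm U^2$ per epoch and $\frac12\norm V^2$ per block. A block thereby pays for the one probe it triggers. An epoch pays for its first $2d+1$ probes through either $\norm U^2$ or the mass removed by a cut. Only the last epoch and the few ended by rule (c) are left unpaid, so we never need to bound the total number of probes.

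\section{Conclusion}
In fixed dimension, per-round feasibility under an unknown nonsmooth constraint is compatible with optimistic and logarithmic regret, at an additive cost polylogarithmic in $T$. The results are theoretical, and we report no experiments. The constant in $\Psi$ is large and unoptimized, and Theorem~\ref{thm:main} improves on $\sqrt T$ only for $T$ beyond order $\Psi^2$. Algorithm~\ref{alg:main} also needs far more computation than a Polyak step. The correct exponent of $d$, between $1/2$ and $3/2$, remains open, as does the need for the logarithms.

\appendix
\section{Proofs}\label{app}

We use four published facts about log-concave distributions.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A density proportional to $e^{-F}$ on a convex body, with $\nabla^2F\succeq A\succ0$, has covariance at most $A^{-1}$ \citep{bl76}.
\item A real random variable $Y$ with a log-concave density has $\Pr(Y\ge\E Y)\ge1/e$, and its density is at most $(\Var Y)^{-1/2}$ \citep[Section~5]{lv07}.
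\item Such a variable satisfies $\E(Y-\E Y)^3\le2(\Var Y)^{3/2}$ \citep{be15}.
\item A log-concave density $p$ on $\mathbb R^d$ with mean $\bar\mu$ satisfies $\sup p\le e^dp(\bar\mu)$ \citep{fr97}.
\end{enumerate}
Put $\varepsilon=G_fr/B$. Since $\Lambda\ge\log2$, we have $n\le5\kappa\Lambda$ and $\frac54\sqrt{d\Lambda}\ge1$. The definition of $B$ gives $B\ge\frac54c\kappa\sqrt{d\Lambda}\,RG_f$ and $\varepsilon^2=\eta G_f^2/(4B)\le d\Lambda/\Psi^2=(5c\kappa d\Lambda)^{-2}$. Hence
\begin{equation}\label{eq:params}
B\ge c\kappa RG_f,\qquad \varepsilon\le\frac1{cdn}.
\end{equation}

\subsection{Lemma~\ref{lem:probe}: Safe Probing}
\begin{lemma}\label{lem:probe}
Let $a,y\in R\calB$ and $b>0$ satisfy $g(a)\le-b$ and $G_g\norm{a-y}\le3\kappa b$. Then $\mathrm{Probe}(a,b,y)$ plays only feasible points. If it succeeds, then $g(y+\theta(a-y))\le-\theta b$. If it returns a cut $H$, then $\calX\subseteq H$ and $y\notin H$.
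\end{lemma}
\begin{proof}
Put $z_0=a$. The point $z_j$ is played only if $g(z_{j-1})\le-\zeta^{j-1}b$. In that case
\[
g(z_j)\le-\zeta^{j-1}b+G_g\zeta^{j-1}\frac{\norm{a-y}}{3\kappa}\le0 .
\]
The claim about success is the test at $j=n$. Suppose that the test fails at $z_j$, and let $\hat g\le g$ be the linearization that defines $H$. Then $\calX\subseteq H$, and
\[
-\zeta^jb<\hat g(z_j)=(1-\zeta^j)\hat g(y)+\zeta^j\hat g(a)\le(1-\zeta^j)\hat g(y)-\zeta^jb .
\]
Thus $\hat g(y)>0$.
\end{proof}

\subsection{Lemma~\ref{lem:frame}: Properties of a Frame}
\begin{lemma}\label{lem:frame}
Consider an epoch that starts with $\calX\subseteq K\subseteq R\calB$.
\begin{enumerate}[label=(\roman*)]
\item In each of its rounds, $M_t\preceq I$ and $M_t\preceq2A_t^{-1}$. In particular, $\norm D\le r$ and $\norm{\ell_t},\norm{h_t}\le\varepsilon$.
\item Let $y=\mu+Dv$ with $\norm v\le1/4$. Every closed convex set that omits $y$ has $p$-mass at most $0.89$. In particular, $y\in K$.
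\item If $\norm v\le1/10$, then $\log\E e^{\ip vZ}\le10^{-3}\norm v+\norm v^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\nabla^2F_\tau=A_\tau/r^2$. By \eqref{eq:frame} and (F1), $DD^\top\preceq\Cov(p)\preceq r^2A_\tau^{-1}$. So $M_t\preceq A_\tau^{-1}\preceq I$. The eigenvalues of $A_\tau^{-1/2}A_tA_\tau^{-1/2}$ are at least $1$, and by rule (c) their product is at most $2$. Thus $A_t\preceq2A_\tau$, which gives $M_t\preceq2A_t^{-1}$.

(ii) For a unit vector $w$, the variable $\ip wZ$ is log-concave with variance at least $1$. Its mean is within $0.251$ of $\ip wv$. By (F2),
\[
\Pr(\ip w{Z-v}\ge0)\ge1/e-0.251>0.11 .
\]
So every closed half-space with $y$ on its boundary has mass above $0.11$. A closed convex set that omits $y$ is disjoint from one of these half-spaces. Since $p(K)=1$, it follows that $y\in K$.

(iii) Let $v\ne0$ and $\psi(\lambda)=\log\E e^{\lambda\ip vZ}$. Exponential tilting preserves log-concavity, so (F3) gives $\psi'''\le2(\psi'')^{3/2}$. Equivalently, $((\psi'')^{-1/2})'\ge-1$. Put $s^2=\psi''(0)\le\frac54\norm v^2$, so that $s\le0.12$. On $[0,1]$ we obtain $\psi''\le s^2/(1-s)^2\le2\norm v^2$. Since $\psi(0)=0$ and $\psi'(0)\le10^{-3}\norm v$, Taylor's theorem proves the claim.
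\end{proof}

\subsection{Lemma~\ref{lem:safe}: Feasibility}
\begin{lemma}\label{lem:safe}
In every round, $\calX\subseteq K$, $\norm{v_t}\le1/4$ and $x_t\in\calX$. Every probe that is started meets the hypotheses of Lemma~\ref{lem:probe} and has a target $\mu+Dv$ with $\norm v\le1/4$. Whenever the queue is empty, $S(\mu+Dv)\in\calX$ for all $v$ with $\norm v_1\le1/4$.
\end{lemma}
\begin{proof}
We use induction over epochs, so assume that $\calX\subseteq K$ at the start of the epoch. Rule (d) applies only when $\norm U<1/24$. Hence every target has the stated form, and it lies in $R\calB$ by Lemma~\ref{lem:frame}(ii).

\textbf{Probe rounds.} The first probe meets the hypotheses because $G_g\norm{\bar x-\mu}\le2RG_g=2\kappa\alpha$. The other probes start only after it succeeds. The convex function $s\mapsto g(\mu+s(\bar x-\mu))+s\alpha$ is then nonpositive at $s=\theta$ and at $s=1$. Since $\omega\in[\theta,1]$, we get $g(a)\le-\omega\alpha$.

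Every target $y$ satisfies $\norm{a-y}\le3R\omega$. This is clear if $\omega=1$. Otherwise $r\le R\omega$, and $\norm{a-y}\le2R\omega+r/4$. Thus $G_g\norm{a-y}\le3\kappa\omega\alpha$. By Lemma~\ref{lem:probe}, all probe rounds are feasible, and a cut preserves the inclusion $\calX\subseteq K$.

\textbf{Other rounds.} With $U,V$ as at the start of round $t$, write
\[
v_t=\tfrac12v'+\tfrac12v'',\qquad v'=-6(U-V),\qquad v''=-8(V+h_t).
\]
The vector $U-V$ is the value of $U$ at the start of the block. So either $v'=0$, or $\mu+Dv'$ is the target appended most recently. Moreover,
\[
\norm{v''}_1\le8\sqrt d\,\Bigl(\frac1{40\sqrt d}+\varepsilon\Bigr)\le\frac14 .
\]
In particular, $\norm{v_t}\le1/4$ in every round, whether or not it is a probe round.

If the queue is empty, all probes of the epoch so far have succeeded. The convex set $\{v:S(\mu+Dv)\in\calX\}$ then contains the points $\pm e_i/4$, and hence the $\ell_1$-ball of radius $1/4$. It also contains $v'$. Therefore it contains $v_t$.
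\end{proof}

\subsection{Lemma~\ref{lem:epoch}: Change of Potential in One Epoch}
\begin{lemma}\label{lem:epoch}
Let $\calI=\{\tau,\dots,\tau'\}$ be the rounds of an epoch, possibly cut short by the end of play. Let $K$ and $K'$ be the outer sets before and after it, and put $W=\int_Ke^{-F_\tau}$ and $W'=\int_{K'}e^{-F_{\tau'+1}}$. Then
\[
\log\frac{W'}W\le\Xi+\frac1B\sum_{t\in\calI}\Bigl(\frac\eta2\pi_t+2RG_f\theta\Bigr)
\]
for a number $\Xi\le10^{-3}$. If the epoch ends by rule (a) or (b), then $\Xi\le0$.
\end{lemma}
\begin{proof}
Let $U=\sum_{t\in\calI}\ell_t$ denote the final value, so that $\norm U\le1/24+\varepsilon\le1/20$. Let $J$ be the number of applications of rule (d), and $N$ the number of probe rounds. Then
\[
N\le n(2d+1+J)\le n(3d+J).
\]
For $u=\mu+DZ$ we have $-q_t(u)\le\ip{\nabla_t}{x_t-w_t}+B\ip{\ell_t}{v_t-Z}$. Therefore
\begin{equation}\label{eq:split}
\log\frac{W'}W\le\log\E\bigl[\mathbf 1_{K'}(u)\,e^{-\ip UZ}\bigr]+\sum_{t\in\calI}\ip{\ell_t}{v_t}+\frac1B\sum_{t\in\calI}\ip{\nabla_t}{x_t-w_t}.
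\end{equation}
The expectation is over $u\sim p$ only, with the realized trajectory held fixed.

\textbf{Gain from overshooting.} On any interval of rounds, let $Y_t$ be the sum of the $\ell_s$ over the earlier rounds of that interval. Expanding the square gives
\[
\sum_t\ip{\ell_t}{Y_t+h_t}=\frac12\Bigl\lVert\sum_t\ell_t\Bigr\rVert^2-\frac12\sum_t\bigl(\norm{\ell_t-h_t}^2-\norm{h_t}^2\bigr).
\]
Apply this with weight $3$ to the epoch and with weight $1$ to each block. Each of the $J$ blocks ended by rule (d) has a sum of squared norm at least $1/(1600d)$. Hence
\begin{equation}\label{eq:gain}
\sum_{t\in\calI}\ip{\ell_t}{v_t}\le-\frac32\norm U^2-\frac J{3200d}+2\sum_{t\in\calI}\bigl(\norm{\ell_t-h_t}^2-\norm{h_t}^2\bigr).
\end{equation}
For any vector $m$ we have $2\norm{D^\top m/B}^2=\frac\eta{2B}\norm m_{M_t}^2$. At most $2N$ rounds of $\calI$ lie outside $\calT$, and each has $2\norm{\ell_t-h_t}^2\le8\varepsilon^2$. So the last term of \eqref{eq:gain} is at most $\frac\eta{2B}\sum_{t\in\calI}\pi_t+16\varepsilon^2N$.

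\textbf{Cost of probing.} By Lemmas~\ref{lem:frame} and~\ref{lem:safe}, $w_t\in R\calB$ and $\norm{w_t-\mu}\le r/4$. There are three kinds of rounds.
\begin{itemize}[leftmargin=*]
\item Outside probes, $\norm{x_t-w_t}=\theta\norm{a-w_t}\le2R\theta$.
\item In step $j$ of the first probe, $\norm{x_t-\mu}\le2R\zeta^j$. These bounds sum to at most $6\kappa R$.
\item In any other probe, $x_t$ lies between $a$ and the target, so $\norm{x_t-\mu}\le\max\{2R\omega,r/4\}\le2r+2R\theta$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:cost}
\frac1B\sum_{t\in\calI}\ip{\nabla_t}{x_t-w_t}\le\frac{6\kappa RG_f}B+\frac94\varepsilon N+\frac{2RG_f\theta\,|\calI|}B .
\end{equation}

\textbf{Balance.} By \eqref{eq:params},
\[
\frac{6\kappa RG_f}B+\frac94\varepsilon N+16\varepsilon^2N\le\frac6c+3\varepsilon N\le\frac{15}c+\frac{3J}{cd}\le\frac{15}c+\frac J{3200d}.
\]
Thus $J$ cancels when \eqref{eq:gain} and \eqref{eq:cost} are inserted into \eqref{eq:split}. This gives the claimed inequality with
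\[
\Xi=\log\E\bigl[\mathbf 1_{K'}(u)\,e^{-\ip UZ}\bigr]-\frac32\norm U^2+\frac{15}c .
\]
Drop the indicator, apply Lemma~\ref{lem:frame}(iii), and use $10^{-3}\norm U\le1/c$. We get
\[
\Xi\le\frac{16}c-\frac12\norm U^2\le10^{-3}.
\]
Under rule (b), $\frac12\norm U^2\ge1/1152>16/c$, so $\Xi\le0$.

Under rule (a), $K'$ omits the target of the failed probe. So $p(K')\le0.89$ by Lemma~\ref{lem:frame}(ii). The Cauchy--Schwarz inequality and Lemma~\ref{lem:frame}(iii) with $v=-2U$ give
\[
\Xi\le\frac12\log0.89+\frac1c+2\norm U^2-\frac32\norm U^2+\frac{15}c\le-0.055+\frac1{800}+\frac{16}c<0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Part (II) is contained in Lemma~\ref{lem:safe}. For part (I), note that the first value of $W$ is at most $\vol(R\calB)$. The set $(1-\frac1T)x^\star+\frac1T\calX$ lies in $\calX$, and hence in the final $K$. Its volume is at least $(\kappa T)^{-d}\vol(R\calB)$. Each of its points $u$ is within $2R/T$ of $x^\star$, so \eqref{eq:q} gives
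\[
BF_{T+1}(u)\le\frac{2R^2}\eta+\sum_{t=1}^T\bigl(f_t(u)-f_t(x_t)\bigr)\le\frac{2R^2}\eta-\Reg_T+2RG_f .
\]
This bounds the last value of $W'$ from below. Summing Lemma~\ref{lem:epoch} over the epochs and using $\theta\le1/T$, we obtain
\[
\Reg_T\le\frac{2R^2}\eta+\frac\eta2\sum_{t=1}^T\pi_t+4RG_f+Bd\Lambda+B\sum_{\text{epochs}}\Xi .
\]
At most $2+\log_2T+\log_2\det A_{T+1}$ epochs end by rule (c) or by the end of play. Also $4RG_f\le B/5000$ by \eqref{eq:params}. Since $T\ge2$,
\[
4RG_f+B\sum_{\text{epochs}}\Xi\le Bd\Lambda+B\log\det A_{T+1}.
\]
Now \eqref{eq:main} follows from \eqref{eq:C} and $2Bd\Lambda=\frac12\Psi RG_f+\frac\eta2\Psi^2G_f^2$. For $T'\le T$ rounds the argument is the same, with $x^\star$ the best point for those rounds and with the same shrinkage factor $1/T$.
\end{proof}

\subsection{Proofs of Corollaries}
For $\eta=\eta_0$ we have $B=\Psi RG_f/(2d\Lambda)$, and \eqref{eq:main} reads
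\begin{equation}\label{eq:eta0}
\Reg_T\le3\Psi RG_f+\frac{\eta_0}2\sum_t\pi_t+B\log\det A_{T+1}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $\Gamma_t$ be the maximum of $\sqrt{\calE_t}/\Psi$ and of all $\norm{\nabla_s},\norm{m_s}$ with $s\le t$. Keep an estimate $\hat G$, initially $0$. In round $t$, play $\bar x$ if $\hat G=0$ or $\norm{m_t}>\hat G$. Otherwise follow the current copy of Algorithm~\ref{alg:main}. If $\Gamma_t>\hat G$ after the round, call the round \emph{terminal}, set $\hat G=2\Gamma_t$, and start a new copy. That copy uses $\hat G$ in place of $G_f$, the step size $R/(\Psi\hat G)$, and $Q_t=0$.

A copy chooses an action only when all its inputs so far have norm at most $\hat G$. So every action is feasible.

We bound $\sum_t\ip{\nabla_t}{x_t-x^\star}$, which is at least $\Reg_T$. Nonterminal rounds with $\hat G=0$ have zero gradient. The nonterminal rounds of one copy have gradients and predictions bounded by $\hat G$, and total prediction error at most $\Psi^2\hat G^2$. By \eqref{eq:eta0} applied to the linear costs $\ip{\nabla_t}\cdot$, they contribute at most $\frac72\Psi R\hat G$. A terminal round contributes at most $2R\Gamma_t$, which is $R$ times the new estimate. The positive estimates at least double and never exceed $2\Gamma_T$, so their sum is at most $4\Gamma_T$. The total is at most $(14\Psi+4)R\Gamma_T\le15\Psi R\Gamma_T$.
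\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For a $\beta_0$-exp-concave function with gradients bounded by $G_f$ on a set of diameter at most $2R$, Lemma~3 of \citet{hak07} is exactly \eqref{eq:q} with this $Q_t$. Put $\chi_t=\frac{\eta_0\beta}4\norm{\nabla_t}_{A_t^{-1}}^2\le1$. Since $\det A_{t+1}=(1+\chi_t)\det A_t$ and $A_{T+1}\preceq(1+T/64)I\preceq TI$,
\[
\sum_t\chi_t\le2\log\det A_{T+1}\le2d\log T .
\]
By Lemma~\ref{lem:frame}(i), $\frac{\eta_0}2\pi_t\le4\chi_t/\beta$. Also $B\log\det A_{T+1}\le\frac12\Psi RG_f$. Substitute these bounds into \eqref{eq:eta0}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Let $t\in\calT$. Rounds $t-1$ and $t$ lie in one block, so $M_t=M_{t-1}$, $\ell_{t-1}=h_t$ and $v_t-v_{t-1}=-4(2h_t-h_{t-1})$. Neither is a probe round, so
\[
x_t-x_{t-1}=-(1-\theta)\,\eta M_t(2m_t-m_{t-1}).
\]
Since $M_t^2\preceq M_t$, this gives $\norm{x_t-x_{t-1}}^2\le\eta^2(6\norm{m_t}_{M_t}^2+3\norm{m_{t-1}}_{M_{t-1}}^2)$. By smoothness,
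\[
\sum_{t\in\calT}\norm{\nabla_t-m_t}^2\le2\calV+2L_f^2\sum_{t\in\calT}\norm{x_t-x_{t-1}}^2\le2\calV+18\eta^2L_f^2\sum_{t=1}^T\norm{m_t}_{M_t}^2 .
\]
As $18\eta^2L_f^2\le1$, we get $\sum_t\pi_t\le2\calV$. With $\eta\le\eta_0$, \eqref{eq:main} gives $\Reg_T\le2R^2/\eta+\eta\calV+\Psi RG_f$. The choice of $\eta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curved}]
Fix $t\in\calT$ with $t\ge2t_0$, in an epoch that starts at $\tau$. Epochs end at powers of two, so $\tau-1\ge t/2$. Thus $L=\sum_{s<\tau}\nabla_s$ satisfies $\nu t/2\le\norm L\le G_fT$.

Let $\bar\mu=\mu+D\,\E Z$ be the mean of $p$. Let $De_i$ be the longest column of $D$. Its length is $\norm D$, because the columns are orthogonal. Since $\norm{\E Z\pm e_i/5}_1\le1/4$, Lemma~\ref{lem:safe} shows that both points $S(\bar\mu\pm De_i/5)$ are feasible. Their midpoint is $S(\bar\mu)$, and their distance is $\frac25(1-\theta)\norm D\ge\norm D/5$. Hence
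\[
u=S(\bar\mu)-\frac{\lambda\norm D^2}{200}\,\frac L{\norm L}\in\calX\subseteq K .
\]
By (F4), $F_\tau(\bar\mu)\le F_\tau(u)+d$, so $\ip L{\bar\mu-u}\le Bd+2R^2/\eta_0$. Using $\norm{S(\bar\mu)-\bar\mu}\le2R/T$, we obtain
\[
\frac{\lambda\norm D^2\norm L}{200}\le Bd+2\Psi RG_f+2RG_f\le3\Psi RG_f .
\]
Therefore
\[
\frac{\eta_0}2\pi_t\le\frac{2G_f^2\norm D^2}B\le\frac{4800\,d\Lambda G_f^2}{\lambda\nu t}.
\]
Rounds outside $\calT$ have $\pi_t=0$. The rounds $t<2t_0$ contribute at most $t_0\eta_0G_f^2\le t_0RG_f$ in total. Now sum over $t$, using $\sum_{t=2}^T1/t\le\log T$, and apply \eqref{eq:eta0}.
\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $\calX_\rho=\{g\le-\rho\}$ and $d_t=\dist(x_t,\calX_\rho)$, so that $d_1=0$. Write $\calP_T=\sum_t\delta_t$. Lemma~1 of \citet{zhang26} states that
\[
\norm{x_{t+1}-x}^2\le\norm{x_t-\eta\nabla_t-x}^2-\delta_t\qquad\text{for all }x\in\calX_\rho ,
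\]
and Lemma~5 there gives $d_t\le\eta G_f/\xi$. Taking $x=\Pi_{\calX_\rho}(x_t)$ yields $\delta_t\le(d_t+\eta\norm{\nabla_t})^2-d_{t+1}^2$. Summing over $t$, we get $\calP_T\le\eta^2\calG_T+2\eta^2G_f^2T/\xi$.

The hypothesis $G_g\ge\frac54\sigma$ implies $\xi\le2/5$. So the right side of \eqref{eq:prior} is at least
\[
\frac{2R^2}\eta+\frac{\eta G_f^2T}\xi\Bigl(\frac{G_g}\sigma-1\Bigr)\ge\frac{2R^2}\eta+\frac58\eta G_f^2T\ge\sqrt5\,RG_f\sqrt T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By scaling, take $R=G_f=G_g=1$ and $\alpha=1/\kappa$. Let $\bar x=0$, write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$, and set $f_t(x)=-z$ and $m_t=-e_1$. The cost is fixed, so every feasible action has nonnegative regret.

(a) Let $g(x)=\max\{-\alpha,\norm x-1\}$, with the oracle returning the subgradient $0$ wherever $g=-\alpha$. We claim that $\norm{x_t}\le t\alpha$ for $t\le\kappa/2$. If this holds in the earlier rounds, then all earlier answers are also valid for the admissible constraint $\max\{-\alpha,\norm x-t\alpha\}$. Feasibility for that constraint proves the claim in round $t$. Each of the first $\min\{T,\lfloor\kappa/2\rfloor\}$ rounds thus has regret at least $1/2$ against $e_1$.

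(b) For signs $\varsigma_1,\dots,\varsigma_k$, let
\[
g(x)=\max\Bigl\{\norm x-1,\ \ \frac12\max_{i\le k}\varsigma_iy_i+\frac{2z-1}\kappa\Bigr\}.
\]
This function is $1$-Lipschitz, and $g(0)=-\alpha$. In round $t\le k$, choose among the indices without a sign one that maximizes $|y_i|$ at the played point. Fix its sign so that $\varsigma_iy_i=|y_i|$. Whatever signs are chosen later, the inner maximum at this point is nonnegative and is attained at an index that already has a sign. So the oracle can answer consistently, and feasibility forces $z\le1/2$ in these $k$ rounds.

Put $s=\min\{1/(2\sqrt k),1/\kappa\}$. The point with $z=\frac12+\frac{\kappa s}4$, with $y_i=-\varsigma_is$ for $i\le k$, and with all other coordinates zero, is feasible. Hence $\Reg_T\ge k\kappa s/4\ge\frac18\min\{\kappa\sqrt k,k\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Smoothness and $w_t\in K_t$ give $g(w_t)\le b_t$. By convexity, $g(x_t)\le(\alpha b_t-b_t\alpha)/(\alpha+b_t)=0$.

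\textbf{Cost of retreating.} Put $k=L_gR/\alpha$, $\phi_t=\norm{x_t-w_t}$ and $\Omega=\sum_{t=2}^T\norm{w_t-w_{t-1}}^2$. Then $16k\eta G_f\le1$, $\phi_1=0$, and
\[
\phi_t\le\frac{2Rb_t}\alpha=k\norm{w_t-x_{t-1}}^2\qquad(t\ge2).
\]
Projections are nonexpansive, so $\norm{y_t-w_{t-1}}\le2\eta G_f$. Since $x_{t-1}\in\calX\subseteq K_t$, we also have
\[
\norm{w_t-x_{t-1}}\le\norm{y_t-\eta m_t-x_{t-1}}\le3\eta G_f+\phi_{t-1}.
\]
By induction, $\phi_t\le16k\eta^2G_f^2\le\eta G_f$. It follows that
\[
\phi_t\le2k\norm{w_t-w_{t-1}}^2+2k\phi_{t-1}^2\le2k\norm{w_t-w_{t-1}}^2+\tfrac18\phi_{t-1}.
\]
Summing gives $G_f\sum_t\phi_t\le\frac{16}7kG_f\Omega\le\Omega/(7\eta)$.

\textbf{Regret of $w_t$.} For $t\ge2$, both $x^\star$ and $y_{t+1}$ lie in $K_t$. The optimality conditions of the two projections give
\begin{align*}
2\eta\ip{\nabla_t}{y_{t+1}-x^\star}&\le\norm{y_t-x^\star}^2-\norm{y_{t+1}-x^\star}^2-\norm{y_t-y_{t+1}}^2,\\
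2\eta\ip{m_t}{w_t-y_{t+1}}&\le\norm{y_t-y_{t+1}}^2-\norm{w_t-y_{t+1}}^2-\norm{w_t-y_t}^2 .
\end{align*}
Moreover, $\ip{\nabla_t-m_t}{w_t-y_{t+1}}\le\eta\norm{\nabla_t-m_t}^2+\frac1{4\eta}\norm{w_t-y_{t+1}}^2$. Combine the three inequalities and sum over $t$. Since $y_2=w_1$,
\begin{align*}
\sum_{t=2}^T\ip{\nabla_t}{w_t-x^\star}
&\le\frac{2R^2}\eta+\eta\calE_T-\sum_{t=2}^T\Bigl(\frac{\norm{w_t-y_t}^2}{2\eta}+\frac{\norm{y_t-w_{t-1}}^2}{4\eta}\Bigr)\\
&\le\frac{2R^2}\eta+\eta\calE_T-\frac\Omega{6\eta},
\end{align*}
where the last step uses $(a+b)^2\le6(a^2/2+b^2/4)$. The negative term absorbs the cost $\Omega/(7\eta)$ of retreating. Round $1$ adds at most $2RG_f$.
\end{proof}

\end{document}
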